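\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Sharp Convergence Conditions for a Jacobi-Type Eigensolver\\ for Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gemignani's Jacobi-type iteration computes the $m$-th eigenpair of a symmetric matrix of order $n$ at quadratic cost per cycle. Its known rate estimate requires the scaled off-diagonal Frobenius norm $\alpha_0$ to be small compared with both $1/n$ and the least relative gap in the whole spectrum. We prove a better estimate, valid for all cycles, when $\alpha_0\le\gamma_m/5$, where $\gamma_m$ is the relative gap of the wanted eigenvalue alone. For a positive diagonal we show that $\alpha_0<2\gamma_m/(1+\gamma_m)$ guarantees convergence to this eigenvalue, and that no larger dimension-independent threshold does. A linear rate estimate also holds when the scaled off-diagonal spectral norm is a small multiple of $\gamma_m/\sqrt{\log n}$, and for interior eigenvalues such an estimate can fail at a large multiple. For the two extreme eigenvalues the iteration converges linearly for almost every symmetric matrix.
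\end{abstract}

\noindent\textbf{Key words.} Eigenvalue computation, Jacobi method, diagonal dominance, Gauss--Seidel method

\noindent\textbf{AMS subject classifications.} 65F15, 15A42

\section{Introduction}
We study the computation of one prescribed eigenpair of a real symmetric matrix that is close to diagonal form. Such matrices arise when an eigendecomposition is updated, in continuation methods, and in spectral clustering. Often the wanted eigenvalue is well separated while the rest of the spectrum is crowded.

The Jacobi method is a natural tool in this setting. Matejaš \cite{M1,M2} proved quadratic convergence of its scaled iterates for scaled diagonally dominant matrices, a class introduced by Barlow and Demmel \cite{BD}. Gemignani \cite{G} proposed to use only the rotations that involve the index $m$ of the wanted eigenvalue, so that a cycle has $N=n-1$ steps and costs $O(n^2)$ operations. To state his main theorem, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$ and put
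\[
\gamma_i=\min_{j\ne i}\frac{|\lambda_i-\lambda_j|}{|\lambda_i|+|\lambda_j|},\qquad \gamma=\min_i\gamma_i .
\]
Let $A^{(k)}$ be the matrix after $k$ steps, $D_k$ its diagonal part, and $H^{(k)}=|D_k|^{-1/2}A^{(k)}|D_k|^{-1/2}$. Denote by $\alpha_k$ the Frobenius norm of the off-diagonal part of $H^{(k)}$, and by $\epsilon_k$ the Euclidean norm of the off-diagonal part of its $m$-th row. For $n\ge3$ and a sorted nonzero diagonal, the theorem says that $\alpha_0\le\frac1{11}\min\{1/n,\gamma\}$ implies
\begin{equation}\label{old}
\alpha_k\le1.001\,\alpha_0\quad(k\le nN),\qquad
\epsilon_{\ell N}\le\Big(\frac{2.8\cdot1.001\,\alpha_0}{\gamma}\Big)^{\ell}\alpha_0\quad(\ell\le n).
\end{equation}
The experiments and the first order analysis in \cite{G} suggest that much weaker assumptions suffice, and a proof is left there for future work. We know of no later improvement of \eqref{old}.

Other iterations of similar cost have their own theories. Coordinate relaxation of the Rayleigh quotient works in a fixed basis, and Ruhe \cite{R} related its asymptotic behavior to that of the SOR method. The fixed-point iteration of Kenmoe, Kriemann, Smerlak and Zadorin \cite{KKSZ} converges when the spectral norms of the perturbation and of the matrix of inverse diagonal gaps have a small product. Bresch and Melnyk \cite{BM} prove global linear convergence in expectation for a random-plane method for the largest eigenvalue. These results do not cover the iteration of \cite{G}, which is deterministic, changes the basis at every step, and also targets interior eigenvalues.

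In this work we prove the following for that iteration, in exact arithmetic, with zero tolerance, and for a simple eigenvalue $\lambda_m$.
\begin{enumerate}
\item If $\alpha_0\le\gamma_m/5$, then $\alpha_k\le(1+\alpha_0^2)\alpha_0$ and $\epsilon_{\ell N}\le(\sqrt2\,\alpha_0/\gamma_m)^\ell\epsilon_0$ for all $k$ and $\ell$ (Theorem \ref{main}). This contains \eqref{old}. The dimension does not appear, and the other eigenvalues may be multiple.
\item A linear rate estimate still holds if the \emph{spectral} norm of the scaled off-diagonal part is at most a small multiple of $\gamma_m/\sqrt{\log n}$ (Theorem \ref{spectral}). For interior eigenvalues this order is optimal for such estimates (Proposition \ref{sharp2}).
\item For a positive diagonal, the iteration converges to $\lambda_m$ if $\alpha_0<2\gamma_m/(1+\gamma_m)$, and it does so linearly if $\alpha_0<2\gamma_m/(1+3\gamma_m)$. For any diagonal, it converges linearly if the unscaled off-diagonal Frobenius norm is below the absolute gap of $\lambda_m$ (Theorem \ref{threshold}). The first and the last of these thresholds are the best dimension-independent ones (Proposition \ref{sharp1}).
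\item If $m=1$ or $m=n$, the iteration converges linearly to $\lambda_m$ for almost every symmetric matrix, with no dominance assumption (Theorem \ref{generic}).
\end{enumerate}

Section \ref{two} gives an example and fixes the notation. Section \ref{three} recalls the algorithm and contains the convergence analysis. The sharpness results are in Section \ref{four}, and Section \ref{five} lists what remains open.

\section{Motivating Example and Preliminaries}\label{two}
Write $\Omega(A)=A-\diag(A)$ and $\off(A)=\|\Omega(A)\|_F$, and let $\off(A(i,:))$ be the norm of the $i$-th row of $\Omega(A)$. Norms without a subscript are Euclidean or spectral, and $\rho(\cdot)$ is the spectral radius.

Let $S$ be a symmetric Hadamard matrix of order $n=2^p$ and consider
\[
A=\diag(1,\dots,1,2,3,\dots,3)+\varepsilon\,\Omega(S),
\]
with the entry $2$ in position $m$, $1<m<n$. Since $\|\Omega(S)\|\le\sqrt n+1$, the gap $\gamma_m$ is close to $1/5$ as long as $\varepsilon\sqrt n$ is small. However, $\gamma=O(1/n)$ and $\alpha_0$ is of order $\varepsilon n$. Thus \eqref{old} applies only for $\varepsilon=O(n^{-2})$. Theorem \ref{spectral} applies up to $\varepsilon$ of order $(n\log n)^{-1/2}$, where $\alpha_0$ is of order $\sqrt{n/\log n}$.

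From now on $A=(a_{ij})\in\mathbb R^{n\times n}$ is symmetric, $n\ge3$, and $\lambda_m$ is simple. The algorithm begins by sorting the diagonal, so we assume $a_{11}\le\dots\le a_{nn}$. Whenever $H=H^{(0)}$ or a quantity derived from it occurs, the diagonal entries are assumed to be nonzero. For $j\ne m$ put $\sigma_j=\sign(j-m)$.

In the \emph{pivot numbering}, the indices $m,1,2,\dots,m-1,n,n-1,\dots,m+1$ are renamed $0,1,\dots,N$, and each index keeps its sign $\sigma_j$. Let $\eta=\|\Omega(H)\|$, and let $\omega$ be the spectral norm of the strictly lower triangular part of $H$ in the pivot numbering. Then
\begin{equation}\label{norms}
\eta\le2\omega,\qquad
\omega\le\min\big\{\alpha_0/\sqrt2,\ \|\Omega(H)\|_\infty,\ \lceil\log_2n\rceil\,\eta\big\}.
\end{equation}
The last bound is the usual one for triangular truncation. Repeated halving of the index set writes the triangular part as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $\Omega(H)$ with disjoint rows and columns. See \cite{OZ} for the role of this logarithm in the Gauss--Seidel method.

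If $\eta<1$, the maps $x\mapsto x\pm\eta|x|$ are increasing. Since $D_0-\eta|D_0|\preceq A\preceq D_0+\eta|D_0|$, Weyl's monotonicity theorem gives the known bound (cf.\ \cite{BD})
\begin{equation}\label{weyl}
|\lambda_i-a_{ii}|\le\eta|a_{ii}|,\qquad 1\le i\le n.
\end{equation}

\begin{lemma}\label{gap}
If $\eta\le\gamma_m/3$, then for $j\ne m$
\[
\sigma_j(a_{jj}-a_{mm})\ge\gamma_m\max\{|a_{jj}|,|a_{mm}|\},\qquad
|\lambda_j-a_{mm}|\ge\tfrac23\gamma_m|a_{mm}|.
\]
\end{lemma}
\begin{proof}
As $\gamma_m\le1$, the first inequality is clear when the two entries have opposite signs. Otherwise $\lambda_j$ and $\lambda_m$ have the same sign by \eqref{weyl}. Write $\{j,m\}=\{p,q\}$ with $|\lambda_p|<|\lambda_q|$. Then
\[
\frac{|a_{pp}|}{|a_{qq}|}\le\frac{1+\eta}{1-\eta}\cdot\frac{1-\gamma_m}{1+\gamma_m}\le1-\gamma_m ,
\]
which gives the first inequality. The second follows from the first and \eqref{weyl}.
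\end{proof}

\section{The Algorithm}\label{three}
With zero tolerance, the method of \cite{G} reads as follows.

\medskip
\noindent\textbf{Algorithm 1.} Repeat the following cycle. For $j=1,\dots,m-1,n,\dots,m+1$, apply a rotation in the plane $(j,m)$ that diagonalizes the corresponding $2\times2$ block and puts its smaller eigenvalue in position $\min\{j,m\}$.
\medskip

A scalar block is left unchanged. The signs of the columns of the rotation affect only the signs of off-diagonal entries, so we may fix them as we like. If primes denote values after a step, then
\begin{equation}\label{mono}
a_{jj}'=a_{jj}+\sigma_j\delta,\qquad a_{mm}'=a_{mm}-\sigma_j\delta,\qquad \delta\ge0,\qquad \off(A')^2=\off(A)^2-2a_{mj}^2 .
\end{equation}
When $\sigma_j(a_{jj}-a_{mm})>0$, we take the cosine $c$ positive, and for $i\ne j,m$
\begin{equation}\label{rot}
\frac sc=-\frac{a_{mj}}{a_{jj}-a_{mm}'},\quad
\delta=\frac{a_{mj}^2}{|a_{jj}-a_{mm}'|},\quad
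a_{mi}'=ca_{mi}+sa_{ji},\quad a_{ji}'=ca_{ji}-sa_{mi}.
\end{equation}

We say that the algorithm \emph{converges to $\lambda_m$} if $a^{(k)}_{mm}\to\lambda_m$ and $\off(A^{(k)}(m,:))\to0$. The latter quantity is the residual norm of the $m$-th column of the accumulated orthogonal matrix. Hence the angle between that column and the wanted eigenvector also tends to zero. The \emph{asymptotic rate} is
\[
\varsigma=\limsup_{\ell\to\infty}\ \off(A^{(\ell N)}(m,:))^{1/\ell},
\]
and the convergence is \emph{linear} if $\varsigma<1$.

\subsection{Convergence Analysis}
In this subsection the proofs use the pivot numbering. We begin with an exact description of one cycle. Its linearization corresponds to the first order analysis in \cite{G}.

Fix weights $w_0,\dots,w_N>0$ and call $a_{ij}/\sqrt{w_iw_j}$ a \emph{weighted entry}. At the start of a cycle, let $r\in\mathbb R^N$ hold the weighted off-diagonal entries of row $0$. Let $L=(l_{ij})$ be the strictly lower triangular matrix of the weighted entries with $i>j\ge1$. We write $r^{[k]}$ for the value of $r$ after $k$ steps, and $r^+,L^+$ for the values at the end of the cycle.

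Step $j$ is \emph{regular} if, just before it, $\sigma_j(a_{jj}-a_{00})\ge\max\{w_0,w_j\}$. As long as the steps are regular, let $c_j,s_j,\delta_j$ be the parameters of step $j$ and put
\[
\theta_j=\frac{w_j}{a_{jj}-a_{00}'},\qquad \kappa_j=c_1\cdots c_j,\qquad u_j=\frac{r_j^{[j-1]}}{\kappa_{j-1}},\qquad \Theta=\diag(\theta_j),\qquad\Gamma=\diag(c_j).
\]
Here $\kappa_0=1$, the entry $a_{jj}$ is taken before step $j$, and $a_{00}'$ after it.

\begin{lemma}\label{cycle}
Suppose that the first $k$ steps of a cycle are regular, and set $u_j=\theta_j=0$ for $j>k$.
\begin{enumerate}
\item For $j\le k$ we have $|\theta_j|\le1$, $1-c_j\le u_j^2$, $\delta_j\le u_j^2\min\{w_0,w_j\}$, and $u_j=(r-L\Theta u)_j$.
\item Let $k=N$ and $R=\|r\|+\|L\|\|u\|$. Let $V=(v_{ij})$ be strictly upper triangular, with $v_{ij}$ the weighted $(i,j)$ entry between steps $i$ and $j$. Then
\begin{gather*}
r^+=-\kappa_NV\Theta u,\qquad \|r^{[j]}\|^2\le R^2+\|V\|^2\|u\|^2\quad(0\le j\le N),\\
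\|V-\Gamma L^T\|_F\le R\|u\|,\qquad \|(L^+)^T-V\Gamma\|_F\le\|V\|\|u\|^2 .
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\xi_j=s_j\sqrt{w_j/w_0}$ and $\xi_j'=s_j\sqrt{w_0/w_j}$. Regularity and \eqref{mono} give $|a_{jj}-a_{00}'|\ge\max\{w_0,w_j\}$. With \eqref{rot} this yields the bounds on $\theta_j$ and $\delta_j$, as well as
\[
|\xi_j|,|\xi_j'|\le|r_j^{[j-1]}|\le|u_j|,\qquad \xi_j/\kappa_j=-\theta_ju_j,\qquad 1-c_j\le s_j^2=\xi_j\xi_j'.
\]
Step $j$ annihilates $r_j$. For $i\ne j$ it replaces the current $r_i$ and the current weighted $(i,j)$ entry $e$ by $c_jr_i+\xi_je$ and $c_je-\xi_j'r_i$. By induction on $q\le k$,
\[
r_i^{[q]}=\kappa_q\Big(r_i-\sum_{j\le q}l_{ij}\theta_ju_j\Big)\quad(i>q),\qquad
r_i^{[q]}=-\kappa_q\sum_{i<j\le q}v_{ij}\theta_ju_j\quad(i\le q).
\]
This gives the formulas for $u_j$ and $r^+$. When $k=N$, it also shows that these two parts of $r^{[q]}$ have norms at most $R$ and $\|V\|\|u\|$. Finally, for $i<j$ the $(i,j)$ entry changes only at steps $i$ and $j$, and
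\[
v_{ij}=c_il_{ji}-\xi_i'r_j^{[i-1]},\qquad l^+_{ji}=c_jv_{ij}-\xi_j'r_i^{[j-1]} .
\]
Summing the squares of the subtracted terms gives the last two bounds.
\end{proof}

Number the cycles from $0$, and write $r_\ell,L_\ell,V_\ell,u^{(\ell)}$ for the quantities of cycle $\ell$. By \eqref{mono}, each $a_{jj}^{(k)}$ with $j\ne0$ is monotone, and it is bounded. As the trace is constant, all diagonal entries converge.

\begin{lemma}\label{limit}
Suppose that the limit $\lambda$ of $a_{00}^{(k)}$ differs from the limits of all other diagonal entries. Then $A^{(k)}$ converges to a block diagonal matrix $\lambda\oplus B$, so $\lambda$ is an eigenvalue of $A$. Moreover $\varsigma\le\rho(G)$, where
\begin{equation}\label{GS}
M=B-\lambda I=\Delta+F+F^T,\qquad G=-F^T(\Delta+F)^{-1},
\end{equation}
with $\Delta$ diagonal and $F$ strictly lower triangular.
\end{lemma}
\begin{proof}
After step $j$ we have $\sigma_j(a_{jj}-a_{00})\ge0$, so this quantity has a positive limit. Take all weights equal to a small $w>0$. Then all late steps are regular. The annihilated entries are square summable by \eqref{mono}. Hence the cosines tend to $1$ and $\sum_\ell\|u^{(\ell)}\|^2<\infty$.

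Since $L_\ell$ is bounded, Lemma \ref{cycle} shows that $r^{[j]}=O(\|u^{(\ell)}\|)$ throughout cycle $\ell$, and that $V_\ell-L_\ell^T$ and $L_{\ell+1}-L_\ell$ are $O(\|u^{(\ell)}\|^2)$. This proves convergence. In the relation $r^+=-\kappa_NV\Theta(I+L\Theta)^{-1}r$ we have $\kappa_N\to1$, $L\to F/w$, $V\to F^T/w$ and $\Theta\to w\Delta^{-1}$. Thus $r_{\ell+1}=(G+o(1))r_\ell$, and $\varsigma\le\rho(G)$.
\end{proof}

The matrix $G$ propagates the residuals of the Gauss--Seidel method for $M$, in analogy with \cite{R}. A number $\mu\ne0$ is an eigenvalue of $G$ exactly when $\Delta+F+\mu^{-1}F^T$ is singular.

We can now state the extension of \eqref{old}.

\begin{theorem}\label{main}
Let $\omega\le\gamma_m/6$. Then Algorithm 1 converges to $\lambda_m$, and:
\begin{enumerate}
\item if $\alpha_0\le1/4$, then $\alpha_k\le(1+\alpha_0^2)\,\alpha_0$ for all $k\ge0$;
\item $\epsilon_{\ell N}\le(2\omega/\gamma_m)^\ell\,\epsilon_0$ for all $\ell\ge0$;
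\item $|a_{mm}^{(\ell N)}-\lambda_m|\le1.8\,|a_{mm}|\,(\epsilon_0^2/\gamma_m)\,(2\omega/\gamma_m)^{2\ell}$ for all $\ell\ge0$.
\end{enumerate}
In particular, all three conclusions hold if $\alpha_0\le\gamma_m/5$.
\end{theorem}
\begin{proof}
Put $x=\omega/\gamma_m\le1/6$ and $w_j=\gamma_m|a_{jj}|/1.06$. Let
\[
\beta=\|r_0\|=1.06\,\epsilon_0/\gamma_m,\qquad \tau_\ell=\|L_\ell\|,\qquad \pi_\ell=\|r_\ell\|/(1-\tau_\ell).
\]
Then $\beta,\tau_0\le1.06x\le0.177$ and $\pi_0\le1.216\beta$. By \eqref{norms} and Lemma \ref{gap}, initially $\sigma_j(a_{jj}-a_{00})\ge1.06\max\{w_0,w_j\}$.

We show by induction on $\ell$ that all steps before cycle $\ell$ are regular, and that $\tau_i\le1.5x\le1/4$ and $\pi_i\le(2x)^i\pi_0$ for $i\le\ell$. Assume this for $\ell$. Then
\begin{equation}\label{sum}
\sum_{i\le\ell}\pi_i^2\le\tfrac98\pi_0^2\le1.67\beta^2\le0.3\beta\le0.054 .
\end{equation}
As long as the steps of a cycle $i\le\ell$ are regular, Lemma \ref{cycle} gives $\|u\|\le\|r_i\|+\tau_i\|u\|$, that is, $\|u\|\le\pi_i$. Consequently
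\begin{equation}\label{drift}
|a_{jj}^{(k)}-a_{jj}|\le0.054\,w_j\le0.051\,\gamma_m|a_{jj}|,\qquad 0\le j\le N .
\end{equation}
Since $\sigma_ja_{jj}^{(k)}$ never decreases for $j\ge1$, the next step is regular too. So all of cycle $\ell$ is regular. In Lemma \ref{cycle} we have $R\le\pi_i$, and therefore
\[
\|V_i\|_*\le\|L_i\|_*+\pi_i^2,\qquad\|L_{i+1}\|_*\le(1+\pi_i^2)\|V_i\|_*\qquad(i\le\ell),
\]
where $\|\cdot\|_*$ is either the spectral or the Frobenius norm. With \eqref{sum} and $e^{0.054}\le1.056$ we get
\begin{equation}\label{growth}
\max\{\|V_\ell\|_*,\|L_{\ell+1}\|_*\}\le1.056\,(\|L_0\|_*+0.3\beta).
\end{equation}
For the spectral norm the right side is at most $1.5x$. Hence $\|r_{\ell+1}\|\le1.5x\pi_\ell$ and $\pi_{\ell+1}\le2x\pi_\ell$, which completes the induction.

All steps being regular, Lemma \ref{limit} applies. By \eqref{drift} and Lemma \ref{gap}, the eigenvalue $\lambda$ can only be $\lambda_m$. For $\ell\ge1$ we have $\|r_\ell\|\le1.5x\pi_{\ell-1}\le0.912(2x)^\ell\beta$, while $|a_{jj}^{(k)}|\ge0.949|a_{jj}|$ by \eqref{drift}. This proves statement 2. The error in statement 3 is at most $w_0\sum_{i\ge\ell}\pi_i^2\le1.67\,w_0\beta^2(2x)^{2\ell}$, which gives the stated bound.

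For statement 1, put $\varphi_k=\alpha_k^2/2$ and consider a step applied to $A^{(k)}$ with $\varphi_k\le0.1$. Let $P$ be the pivot block, $j$ the pivot index, and $h$ the $(0,j)$ entry of $H^{(k)}$. For $i\ne0,j$, the step maps $v=(h^{(k)}_{0i},h^{(k)}_{ji})^T$ to a vector of squared norm $v^TZ^{-1}v$, where
\[
Z=|\diag P|^{-1/2}\,(P^2)^{1/2}\,|\diag P|^{-1/2}.
\]
We claim that the diagonal entries of $Z^{-1}$ are at most $1/(1-h^2)$, and that its off-diagonal entry has modulus at most $|h|/(1-h^2)$. If the diagonal entries of $P$ have equal signs, then $P$ is definite and equality holds. Otherwise $\det Z=1+h^2$. Also $z_{11},z_{22}\ge1$, because $(P^2)^{1/2}\succeq\pm P$, and $|z_{12}|\le|h|$, because $(P^2)^{1/2}=aP+bI$ with $|a|\le1$. Hence $z_{11},z_{22}\le1+2h^2$, and the claim follows.

Let $\chi_k$ be the product of the norms of rows $0$ and $j$ of $H^{(k)}$ outside the pivot block. The claim gives $\varphi_{k+1}\le(\varphi_k-h^2+2|h|\chi_k)/(1-h^2)$. Since $h^2\le\varphi_k$,
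\begin{equation}\label{inc}
\varphi_{k+1}-\varphi_k\le\frac{2|h|\chi_k-(1-\varphi_k)h^2}{1-h^2}\le\frac{\chi_k^2}{(1-\varphi_k)^2}.
\end{equation}
Before step $j$ of cycle $\ell$, the weighted row $j$ outside the pivot block consists of the $j$-th columns of $L_\ell$ and $V_\ell$. Moreover $\|r^{[j-1]}\|^2\le\frac{17}{16}\pi_\ell^2$. With $f=\|L_0\|_F$, the bounds \eqref{sum} and \eqref{growth} give
\[
\sum_\ell\tfrac{17}{16}\pi_\ell^2\big(\|L_\ell\|_F^2+\|V_\ell\|_F^2\big)\le4\beta^2(f+0.3\beta)^2\le1.35^2(\beta^2+f^2)^2 .
\]
Now $\varphi_0=(\gamma_m/1.06)^2(\beta^2+f^2)$. Passing from weighted entries to those of $H^{(k)}$, we obtain $\sum_k\chi_k^2\le1.35^2\,0.949^{-4}\varphi_0^2\le2.25\,\varphi_0^2$. As $\varphi_0\le1/32$, induction with \eqref{inc} gives $\varphi_k\le\varphi_0+3\varphi_0^2<0.1$ for all $k$. This implies statement 1. The last assertion follows from \eqref{norms} and $\gamma_m\le1$.
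\end{proof}

Under the hypothesis of \eqref{old} we have $\alpha_0\le1/33$, so $1+\alpha_0^2<1.001$. Also $2\omega/\gamma_m\le\sqrt2\,\alpha_0/\gamma$ and $\epsilon_0\le\alpha_0$. Both inequalities of \eqref{old} therefore follow, for all cycles and with about half the rate constant.

By \eqref{norms}, Theorem \ref{main} also applies if $\|\Omega(H)\|_\infty\le\gamma_m/6$, or if $\eta\le\gamma_m/(6\lceil\log_2n\rceil)$. The next theorem replaces this logarithm by its square root. It allows $\omega$ to be much larger than $\gamma_m$, and it uses the fact that the pivots on each side of $m$ are visited in sorted order.

\begin{theorem}\label{spectral}
There are absolute constants $C_1,C_2>0$ with the following property. If
\[
\frac{\eta}{\gamma_m}\Big(1+\frac{\omega}{\gamma_m}\Big)\le C_1,
\]
then Algorithm 1 converges to $\lambda_m$ and
\[
\epsilon_{\ell N}\le2\Big(1-\frac1{8(1+\omega/\gamma_m)^2}\Big)^{\ell/2}\epsilon_0,\qquad\ell\ge0 .
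\]
The hypothesis holds if $\eta\le C_2\gamma_m/\sqrt{\log n}$. In that case $O(n^2\log n\,\log(2/\varepsilon))$ operations suffice to reach $\epsilon_{\ell N}\le\varepsilon\epsilon_0$, for $0<\varepsilon<1$.
\end{theorem}
\begin{proof}
Take $w_j=\gamma_m|a_{jj}|/2$, $\nu=2\eta/\gamma_m$, $T=1+2\omega/\gamma_m$ and $E=(e_{ij})=L_0+L_0^T$. Then
\[
\|r_0\|\le\nu,\qquad\|E\|\le\nu,\qquad\|L_0\|\le T-1,\qquad\nu\le\nu T\le4C_1 .
\]
All constants implied by $O(\cdot)$ below are absolute, and $C_1$ is chosen small in terms of them. By Lemma \ref{gap}, initially $\sigma_j(a_{jj}-a_{00})\ge2\max\{w_0,w_j\}$.

\emph{The linearized cycle.} Let $\bar\theta_j=w_j/(a_{jj}-a_{00})\in[-\frac12,\frac12]$, $\bar\theta_0=0$ and $\bar\Theta=\diag(\bar\theta_1,\dots,\bar\theta_N)$. The function $y\mapsto|y|/(y-a_{00})$ is monotone on each of the three intervals determined by $0$ and $a_{00}$. By the pivot order, $\bar\theta_1,\dots,\bar\theta_N$ thus consists of at most three monotone runs, and $\sum_{k\ge1}|\bar\theta_k-\bar\theta_{k-1}|\le6$. For every vector $u$,
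\begin{equation}\label{abel}
|2u^TL_0\bar\Theta u|=\Big|\sum_{k\ge1}(\bar\theta_k-\bar\theta_{k-1})\sum_{i,j\ge k}e_{ij}u_iu_j\Big|\le6\nu\|u\|^2 .
\end{equation}
Also $\|L_0^Tz\|^2-\|L_0z\|^2=(Ez)^T(L_0^T-L_0)z\le2\nu T\|z\|^2$ for every $z$. Taking $z=\bar\Theta u$, we find
\begin{equation}\label{energy}
\|(I+L_0\bar\Theta)u\|^2-\|L_0^T\bar\Theta u\|^2\ge(1-8\nu T)\|u\|^2 .
\end{equation}

\emph{The actual cycles.} Put $S_\ell=\sum_{i<\ell}\|u^{(i)}\|^2$. We prove by induction that all steps before cycle $\ell$ are regular and that
\begin{equation}\label{ind}
\|r_\ell\|^2+\tfrac12S_\ell\le\|r_0\|^2,\qquad\|L_\ell-L_0\|\le14\,TS_\ell .
\end{equation}
These bounds give $S_\ell\le2\nu^2$, $\|L_\ell-L_0\|\le28T\nu^2$ and $\|L_\ell\|\le T$.

Suppose that the first $k-1$ steps of cycle $\ell$ are regular and that $\sum_{j<k}u_j^2\le4\nu^2$. So far each $a_{jj}$ has moved by at most $6\nu^2w_j$. Hence step $k$ is regular, and $\theta_j=\bar\theta_j+O(\nu^2)$ for $j<k$. Let $u=(u_1,\dots,u_k,0,\dots,0)^T$. The form $u^TL_\ell\Theta u$ involves only the $\theta_j$ with $j<k$, so Lemma \ref{cycle} and \eqref{abel} give
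\[
u^Tr_\ell=\|u\|^2+u^TL_\ell\Theta u\ge\big(1-3\nu-O(T\nu^2)\big)\|u\|^2\ge\tfrac12\|u\|^2 .
\]
Thus $\|u\|\le2\nu$. By induction on $k$ the whole cycle is regular, $u=u^{(\ell)}$ has norm at most $2\nu$, and $\|\Theta-\bar\Theta\|=O(\nu^2)$.

Lemma \ref{cycle} now gives $\|r_\ell\|\le(1+T)\|u\|$ and $R\le3T\|u\|$, and both $\|I-\Gamma\|$ and $1-\kappa_N$ are at most $\|u\|^2$. It follows that
\[
\|V_\ell-L_\ell^T\|\le4T\|u\|^2,\qquad\|V_\ell\|\le5T,\qquad\|L_{\ell+1}-L_\ell\|\le14T\|u\|^2 .
\]
Consequently
\[
r_\ell=(I+L_0\bar\Theta)u+O(T\nu^2\|u\|),\qquad r_{\ell+1}=-L_0^T\bar\Theta u+O(T\nu^2\|u\|).
\]
The main terms have norm $O(T\|u\|)$, so \eqref{energy} yields
\[
\|r_\ell\|^2-\|r_{\ell+1}\|^2\ge\big(1-8\nu T-O(\nu^2T^2)\big)\|u\|^2\ge\frac{\|u\|^2}2\ge\frac{\|r_\ell\|^2}{2(1+T)^2}.
\]
This proves \eqref{ind} for $\ell+1$. It also gives the stated contraction factor, since $1+T=2(1+\omega/\gamma_m)$.

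At all times $|a_{jj}^{(k)}-a_{jj}|\le\nu^2\gamma_m|a_{jj}|$. The bound on $\epsilon_{\ell N}$ follows, and Lemmas \ref{limit} and \ref{gap} identify the limit as $\lambda_m$. The last two assertions follow from $\omega\le\lceil\log_2n\rceil\eta$, which gives $(1+\omega/\gamma_m)^2=O(\log n)$.
\end{proof}

\subsection{The Convergence Threshold}
To find the exact threshold we use monotone quantities in place of small-angle estimates. In the original numbering let
\[
\Phi_i=\sum_{j\le i}(a_{jj}-\lambda_j),\qquad g_i=\lambda_{i+1}-\lambda_i,\qquad \mathcal I=\{m-1,m\}\cap\{1,\dots,n-1\}.
\]
Schur's majorization theorem says that $\Phi_i\ge0$, and $\Phi_0=\Phi_n=0$.

\begin{lemma}\label{trace}
If $\Phi_i<g_i$ for $i\in\mathcal I$, then the hypothesis of Lemma \ref{limit} holds and Algorithm 1 converges to $\lambda_m$.
\end{lemma}
\begin{proof}
Let $\Phi_i^{(k)}$ be the corresponding quantities for $A^{(k)}$. By \eqref{mono}, no step increases $\Phi_{m-1}^{(k)}$ or $\Phi_m^{(k)}$. Hence
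\[
a_{mm}^{(k)}=\lambda_m+\Phi_m^{(k)}-\Phi_{m-1}^{(k)}
\]
stays in $[\lambda_m-\Phi_{m-1},\lambda_m+\Phi_m]$. This interval contains no eigenvalue other than $\lambda_m$.

Suppose that $A^{(k)}$ was produced by a step with $j>m$. Let $\mu_m\le\dots\le\mu_n$ be the eigenvalues of its principal submatrix on the indices $m,\dots,n$. By interlacing $\mu_i\le\lambda_i$, and comparing traces gives $\sum_{i\ge m}(\lambda_i-\mu_i)=\Phi_{m-1}^{(k)}$. The entry $a_{jj}^{(k)}$ is the larger eigenvalue of a $2\times2$ principal block of this submatrix. Interlacing again gives $a_{jj}^{(k)}\ge\mu_{m+1}\ge\lambda_{m+1}-\Phi_{m-1}^{(k)}$. Therefore
\[
a_{jj}^{(k)}-a_{mm}^{(k)}\ge g_m-\Phi_m>0 .
\]
After a step with $j<m$, the same argument on the indices $1,\dots,m$ gives $a_{jj}^{(k)}\le\lambda_{m-1}+\Phi_m^{(k)}$, so $a_{mm}^{(k)}-a_{jj}^{(k)}\ge g_{m-1}-\Phi_{m-1}>0$. Thus Lemma \ref{limit} applies, and its eigenvalue $\lambda$ must be $\lambda_m$.
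\end{proof}

\begin{theorem}\label{threshold}
Let $g=\min_{j\ne m}|\lambda_j-\lambda_m|$ and $t=2\gamma_m/(1+\gamma_m)$.
\begin{enumerate}
\item If $\off(A)<g$, then Algorithm 1 converges to $\lambda_m$ and $\varsigma\le\off(A)/g$.
\item If $A$ has a positive diagonal and $\alpha_0<t$, then Algorithm 1 converges to $\lambda_m$. If moreover $\alpha_0<2\gamma_m/(1+3\gamma_m)$, then $\varsigma\le\alpha_0/((1-\alpha_0)t)<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $A$ is not diagonal. Write $d_i=a_{ii}$.

\emph{Convergence in case 1.} Summation by parts gives
\[
\off(A)^2=\sum_i(\lambda_i^2-d_i^2)=\sum_{i<n}\Phi_i\,(g_i+d_{i+1}-d_i).
\]
All terms are nonnegative, so $\Phi_ig_i\le\off(A)^2<g_i^2$ for $i\in\mathcal I$. Lemma \ref{trace} applies.

\emph{Convergence in case 2.} Since $\eta\le\alpha_0<1$, the matrix $A$ is positive definite, and $t=\min_{i\in\mathcal I}g_i/\lambda_{i+1}$. For $y>-1$ let
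\begin{equation}\label{psi}
\psi(y)=y-\log(1+y)=y^2\int_0^1\frac{s\,ds}{1+sy}.
\end{equation}
The eigenvalues $y_i$ of $\Omega(H)$ satisfy $\sum y_i=0$ and $\sum y_i^2=\alpha_0^2$. As $\psi(y)/y^2$ is decreasing,
\begin{equation}\label{det}
-\log\det H=\sum_i\psi(y_i)\le\psi(-\alpha_0).
\end{equation}
Next let $f(a,b)=\int_0^\infty\frac{ds}{(s+a)(s+b)}$, so that $\log a-\log b=(a-b)f(a,b)$. Summation by parts gives
\[
-\log\det H=\sum_i\log\frac{d_i}{\lambda_i}=\sum_{i<n}\Phi_i\big(f(\lambda_i,d_i)-f(\lambda_{i+1},d_{i+1})\big),
\]
again with nonnegative terms. For $i\in\mathcal I$, \eqref{weyl} gives $d_i\le\lambda_i/(1-\alpha_0)<\lambda_{i+1}$. Both $f(\lambda_{i+1},b)$ and $f(\lambda_i,b)-f(\lambda_{i+1},b)$ decrease in $b$. Hence
\begin{align*}
f(\lambda_i,d_i)-f(\lambda_{i+1},d_{i+1})&\ge f(\lambda_i,d_i)-f(\lambda_{i+1},d_i)\\
&\ge f(\lambda_i,\lambda_{i+1})-\frac1{\lambda_{i+1}}=\frac{\psi(-g_i/\lambda_{i+1})}{g_i}\ge\frac{\psi(-t)}{g_i}.
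\end{align*}
With \eqref{det} we get $\Phi_i/g_i\le\psi(-\alpha_0)/\psi(-t)<1$, and Lemma \ref{trace} applies.

\emph{The rates.} Use the notation \eqref{GS}. The eigenvalues of $B=(b_{ij})$ are the $\lambda_j$ with $j\ne m$. Let $\mu\ne0$ be an eigenvalue of $G$, choose $x\ne0$ with $(\Delta+F+\mu^{-1}F^T)x=0$, and put $q=\min\{1,|\mu|\}$. The claimed rates are below $1$, so it suffices to bound $q$ by them.

For a fixed $i$, define $z_j=qx_j$ for $j\le i$ and $z_j=qx_j/\mu$ for $j>i$. Then $|z_j|\le|x_j|$ for all $j$, and $(Mz)_i=0$. So, with $e_i$ the $i$-th coordinate vector,
\begin{equation}\label{dual}
q|x_i|=|(e_i-sMe_i)^Tz|\qquad\text{for all }s\in\mathbb R.
\end{equation}
In case 1, the distance from $e_i$ to the line through $Me_i$ is $\off(M(i,:))/\|Me_i\|$, and $\|Me_i\|\ge g$. Thus $qg|x_i|\le\off(M(i,:))\|x\|$. Squaring and summing gives $qg\le\off(M)\le\off(A)$.

In case 2, let $\widehat H=\diag(B)^{-1/2}B\diag(B)^{-1/2}$, and measure the same distance in the inner product defined by $B^{-1}$. The Gram determinant of $e_i,Me_i$ equals that of $e_i,Be_i$, which is $(\widehat H^{-1})_{ii}-1$. The squared length of $Me_i$ is at least $t^2b_{ii}$, because $|1-\lambda_m/\lambda_j|\ge t$ gives $MB^{-1}M\succeq t^2B$. So \eqref{dual} implies
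\[
q^2t^2\,b_{ii}|x_i|^2\le\big((\widehat H^{-1})_{ii}-1\big)\,z^*Bz\le\big((\widehat H^{-1})_{ii}-1\big)\|\widehat H\|\sum_jb_{jj}|x_j|^2 .
\]
Summing over $i$, we get $q^2t^2\le\|\widehat H\|(\tr\widehat H^{-1}-N)$.

No step increases the product of the diagonal entries, so $\det\widehat H\ge\det H$. By \eqref{det}, the eigenvalues $1+\hat y_i$ of $\widehat H$ satisfy $\sum\psi(\hat y_i)\le\psi(-\alpha_0)$. Comparing power series in $\alpha_0$ shows that $\psi(-\alpha_0)\le\psi(\alpha_0/(1-\alpha_0))$. Hence $\hat y_i\ge-\alpha_0$ and $\|\widehat H\|\le1/(1-\alpha_0)$. By \eqref{psi}, the function $(1+y)\psi(y)/y^2$ is increasing. Using $\sum\hat y_i=0$, we obtain
\[
\tr\widehat H^{-1}-N=\sum_i\frac{\hat y_i^2}{1+\hat y_i}\le\frac{\alpha_0^2}{(1-\alpha_0)\psi(-\alpha_0)}\sum_i\psi(\hat y_i)\le\frac{\alpha_0^2}{1-\alpha_0}.
\]
Therefore $qt\le\alpha_0/(1-\alpha_0)$.
\end{proof}

\subsection{Extreme Eigenvalues}
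For $m\in\{1,n\}$, dominance is needed only to exclude a null set of matrices. The proof follows the scheme for avoiding unstable fixed points used by Lee et al.\ \cite{Lee}. A Jacobi step annihilates an entry and so is not invertible. We therefore apply the scheme to maps between hyperplanes.

We need the following consequence of \eqref{rot}, in the pivot numbering and the notation \eqref{GS}. Let $\lambda\oplus B$ satisfy $\sigma_jM_{jj}>0$ for all $j$, and let $b$ denote the off-diagonal part of row $0$. At this matrix, the derivatives of step $j$ and of the full cycle act by
\begin{equation}\label{deriv}
b\mapsto b-\frac{b_j}{M_{jj}}Me_j\qquad\text{and}\qquad b\mapsto Gb,
\end{equation}
respectively, and as the identity on all other entries.

\begin{theorem}\label{generic}
Let $m\in\{1,n\}$. For Lebesgue almost every symmetric matrix, Algorithm 1, applied after sorting the diagonal, converges linearly to $\lambda_m$.
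\end{theorem}
\begin{proof}
Use the pivot numbering. Replacing $A$ by $-A$ if necessary, we may assume that all $\sigma_j=1$ and that the smallest eigenvalue is wanted. Outside a null set, $A$ has simple eigenvalues and lies in the convex open set $\mathcal U=\{a_{00}<a_{jj}\text{ for all }j\ge1\}$. Every step is real analytic on $\mathcal U$, and no step decreases any difference $a_{jj}-a_{00}$. So Lemma \ref{limit} applies, and $M$ is nonsingular with a positive diagonal.

For such $M$, the Ostrowski--Reich theorem \cite{V} states that $\rho(G)<1$ if and only if $M$ is positive definite. Furthermore, $G$ has no eigenvalue of modulus $1$. Indeed, let $(\Delta+F+z^2F^T)x=0$ with $|z|=1$ and $x\ne0$. Multiplying by $\bar zx^*$ and taking imaginary parts gives $z^2=1$, so $M$ would be singular. Thus either $\lambda=\lambda_1$ and $\varsigma<1$, or $\rho(G)>1$. We call fixed points $\lambda\oplus B\in\mathcal U$ with $\rho(G)>1$ unstable, and show that they attract only a null set.

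Let $\mathcal V_j=\{A\in\mathcal U:a_{0j}=0\}$. The steps define maps
\[
\mathcal U\to\mathcal V_1,\qquad\mathcal V_{j-1}\to\mathcal V_j\quad(2\le j\le N),\qquad\mathcal V_N\to\mathcal V_1 .
\]
By \eqref{deriv}, the kernel of the derivative of step $j$ is spanned by $b=Me_j$. If $M$ has no zero entries, this kernel is transversal to every $\mathcal V_i$, so each of the maps has a surjective derivative at that point. By analyticity, each is a submersion outside a closed null set. Hence preimages of null sets under these maps are null.

Consider the cycle as a map of $\mathcal V_N$ to itself, and let $\mathcal D$ be its derivative at an unstable fixed point. The range of $G$ lies in $\{b_N=0\}$, so $\rho(\mathcal D)>1$. Split the tangent space as $E_1\oplus E_2$, where $E_1\ne0$ belongs to the eigenvalues of modulus greater than $1$ and $E_2$ to the others. Choose norms and numbers $1<q_2<q_1$ such that $\mathcal D$ stretches by at least $q_1$ on $E_1$ and by at most $q_2$ on $E_2$. Use the maximum of these norms on the sum.

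Take a closed ball about the fixed point on which the derivative is within $(q_1-q_2)/2$ of $\mathcal D$. Suppose that two points of the ball differ by $v_1+v_2$, with $v_i\in E_i$ and $\|v_1\|\ge\|v_2\|$. Their images then differ by $v_1'+v_2'$ with
\[
\|v_1'\|\ge\tfrac12(q_1+q_2)\|v_1\|\ge\|v_2'\| .
\]
Therefore the closed set of points whose orbits stay in the ball meets each translate of $E_1$ at most once. It is null by Fubini's theorem.

The interiors of countably many such balls cover all unstable fixed points. An orbit that converges to an unstable fixed point eventually enters one of the corresponding null sets. Taking preimages completes the proof.
\end{proof}

\section{Sharpness Results}\label{four}
The first family shows that the thresholds $g$ and $2\gamma_m/(1+\gamma_m)$ of Theorem \ref{threshold} cannot be raised independently of $n$, for any value of the relative gap in $(0,1)$. It also shows that the exceptional set in Theorem \ref{generic} is not empty.

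\begin{proposition}\label{sharp1}
For every $t\in(0,1)$ and $n\ge3$ there is a positive definite $A$ such that, with $m=1$,
\[
g=\frac{2\gamma_1}{1+\gamma_1}=t,\qquad \alpha_0\le\off(A)<t+\frac2{n-1},
\]
and Algorithm 1 gives $a_{11}^{(k)}=\lambda_2\ne\lambda_1$ for all $k$.
\end{proposition}
\begin{proof}
Let $\varepsilon=2/N$, let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and put
\[
A=1\oplus B,\qquad B=(1+\varepsilon)I-\frac{t+\varepsilon}{N}\mathbf 1\mathbf 1^T .
\]
The eigenvalues of $A$ are $1-t$, $1$ and $1+\varepsilon$, and $\off(A)=(t+\varepsilon)\sqrt{1-1/N}$. The diagonal entries of $B$ exceed $1$. Hence $\alpha_0\le\off(A)$, and every step leaves $A$ unchanged.
\end{proof}

The second family shows that the factor $1/\sqrt{\log n}$ in Theorem \ref{spectral} is needed, even for a bound $\epsilon_{\ell N}\le K\epsilon_0$ with $K$ depending on $n$. It is built from the Hilbert-type matrix classically used to show that triangular truncation is unbounded (see \cite{KP}).

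\begin{proposition}\label{sharp2}
Let $k$ be sufficiently large, $n=4k+1$ and $m=2k+1$. For every $K>0$ there are a positive definite $A$ with $\eta\le100\,\gamma_m/\sqrt{\log n}$ and an integer $\ell$ such that $\epsilon_{\ell N}>K\epsilon_0$.
\end{proposition}
\begin{proof}
Let $W\in\mathbb R^{k\times k}$ have zero diagonal and off-diagonal entries $1/(i-j)$. Hilbert's inequality \cite{HLP} states that $\|W\|\le\pi$. Put
\[
\varepsilon=\frac4{\sqrt{\log k}},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad E=\frac\varepsilon\pi\,W\otimes J=Y+Y^T,
\]
with $Y$ strictly lower triangular. Then $\|E\|\le\varepsilon$. Also $Y-Y^T=\frac\varepsilon\pi(|w_{ij}|)\otimes J$, and every row sum of $(|w_{ij}|)$ is at least $\log k$. Hence $\|Y-Y^T\|\ge\frac\varepsilon\pi\log k$.

For $\theta\in[\varepsilon/2,\varepsilon]$ define, in the pivot numbering,
\[
M=\frac12\begin{bmatrix}-I-E&\theta I\\ \theta I&I+E\end{bmatrix},\qquad A=I+\begin{bmatrix}0&b^T\\ b&M\end{bmatrix}.
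\]
In the original numbering the diagonal is $(\frac12,\dots,\frac12,1,\frac32,\dots,\frac32)$. For large $k$ and small $b$, the matrix $A$ is positive definite, $\eta\le3\varepsilon$ and $\gamma_m\ge1/6$. So the bound on $\eta$ holds. By \eqref{deriv}, $\ell$ cycles map $b$ to $G^\ell b+o(\|b\|)$ as $b\to0$. It therefore suffices to find $\theta$ with $\rho(G)>1$.

With $P(z)=I+Y+z^2Y^T$, the determinant of $\Delta+F+z^2F^T$ is a constant multiple of $\det(P(z)^2+\theta^2z^2I)$. We show that its factor $p(z)=\det(P(z)+\mathrm i\theta zI)$ has a zero in the open unit disk. Since $p(0)=1$, this gives an eigenvalue $z^{-2}$ of $G$ of modulus greater than $1$.

For $z=e^{\mathrm i\phi}$, let $\mu_1(\phi)\le\dots\le\mu_{2k}(\phi)$ be the eigenvalues of the Hermitian matrix
\[
Q(\phi)=\cos\phi\,(I+E)-\mathrm i\sin\phi\,(Y-Y^T).
\]
They are continuous and periodic, and
\[
p(e^{\mathrm i\phi})=e^{2k\mathrm i\phi}\prod_{j=1}^{2k}\big(\mu_j(\phi)+\mathrm i(\theta-\sin\phi)\big).
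\]
The trigonometric polynomial $\det Q(\phi)$ is nonzero at $\phi=0$. So we can choose $\theta$ such that it is nonzero at $\phi_0=\arcsin\theta$ and at $\pi-\phi_0$.

Each factor of the product then traces a closed curve that avoids $0$. The curve lies in the lower half-plane for $\phi_0<\phi<\pi-\phi_0$, and in the upper half-plane on the complementary open arc. Its winding number about $0$ is thus at least $-1$, with equality only if $\mu_j(\phi_0)>0$. The spectrum of $\mathrm i(Y-Y^T)$ is symmetric about $0$, so
\[
\mu_1(\phi_0)\le1+\varepsilon-\theta\|Y-Y^T\|\le1+\varepsilon-\frac8\pi<0 .
\]
The winding number of $p$ is therefore at least $2k-(2k-1)=1$, and the argument principle gives the required zero.
\end{proof}

\section{Conclusion and Future Work}\label{five}
Convergence of the Jacobi-type iteration of \cite{G} can be guaranteed in terms of the gap at the wanted eigenvalue alone. In the Frobenius norm no dependence on the dimension is needed, and we have found the exact convergence threshold for the unscaled norm and, with a positive diagonal, for the scaled norm. In the spectral norm, rate estimates that cover interior eigenvalues hold up to the order $\gamma_m/\sqrt{\log n}$ and not beyond it.

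Three questions remain. For $2\gamma_m/(1+3\gamma_m)\le\alpha_0<2\gamma_m/(1+\gamma_m)$, Theorem \ref{threshold} gives convergence without a rate. For a diagonal of mixed signs we have the sufficient condition $\alpha_0\le\gamma_m/5$, but not the best constant. Finally, Proposition \ref{sharp2} shows that the residual can grow by an arbitrary factor, but it does not decide whether a condition $\eta\le C\gamma_m$, with a small absolute constant $C$, still forces eventual convergence to $\lambda_m$.

\end{document}
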